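# ON COMBINING THE RAW DATA WITH A MINIMAX REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with $n$ independent Gaussian errors of known variance $\sigma^2$, and a model for the mean which may be wrong. We ask how closely the minimax risk of the model can be approached by an estimator whose risk is nowhere larger than that of the raw data. If the model is convex, or merely star-shaped, an excess of $C\sigma^2/n$ in average squared error always suffices. The constant is universal, and its best value lies between 2 and 1250. The model need not be bounded, and nothing is assumed about its minimax estimator. The proof is an existence argument based on a hybrid of two smoothed estimators. No such bound holds for arbitrary sets, nor for the simultaneous minimax problem on two arbitrary nested star-shaped models.

*Key words and phrases:* Nested models, minimax risk, hybrid estimator, Stein estimation, star-shaped set, superharmonic function.

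## 1. Introduction and setup

Suppose we observe

$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

with independent $N(0,1)$ errors and known $\sigma$. The target is the vector $\mu$ with entries $f(x_i)$. We take $\sigma=1$ and write $R(g,\mu)=E_\mu\|g(y)-\mu\|^2$. Risks are converted to the usual regression scale by the factor $\sigma^2/n$. Call an estimator *globally minimax* if its risk is at most $n$, the risk of $y$, at every $\mu\in R^n$. For a nonempty model $\Theta\subset R^n$ put

$$r(\Theta)=\inf_g\sup_{\Theta}R(g,\mu),\qquad r^*(\Theta)=\inf_{g\text{ globally minimax}}\ \sup_{\Theta}R(g,\mu).\tag{1.1}$$

Blaker (1999) combines linear estimators for two nested models $\Theta_2\subset\Theta_1$ with a weight chosen by Mallows' $C_L$. In his Example 3, $\Theta_1=R^n$, and in one case $\Theta_2$ consists of the constant vectors. For large $n$ the hybrid is then globally minimax, and its risk on $\Theta_2$ is about $3=r(\Theta_2)+2$. He closes by asking for the maximum risks of the hybrid on the two models, and notes that such quantities can rarely be computed.

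We ask whether the bounded excess in that example is a general phenomenon. Is $r^*(\Theta)-r(\Theta)$ bounded even when the minimax estimator for $\Theta$ is nonlinear and $r(\Theta)$ is unknown? We show that

$$r^*(\Theta)\le r(\Theta)+1250\tag{1.2}$$

for every $n$ and every *star-shaped* $\Theta$. This means that, after a translation, $a\Theta\subset\Theta$ for $0\le a\le1$. We always place the centre at the origin.

*Example 1.* Convex sets are star-shaped. So are all cones and all $\ell_p$ and Besov bodies, including those with $p<1$. Thus (1.2) covers smoothness classes, shape restrictions, sparse vectors and matrices of low rank. Along any sequence of such models whose minimax rate is slower than $n^{-1}$, that is $r(\Theta)\to\infty$, we get $r^*(\Theta)/r(\Theta)\to1$. Global minimaxity then costs nothing in the rate or in the asymptotic constant.

Optimization under a bound on the maximum risk goes back to Hodges and Lehmann (1952). Berger (1982) studied it for normal priors and Bickel (1984) for nested linear models. Li and Hwang (1984) obtained globally minimax estimators which inherit the good behaviour of a linear smoother. Other globally minimax estimators shrink towards several targets (George (1986), Bhagwat *et al.* (2026)), shrink towards a convex set (Kuriki and Takemura (2000)), or threshold (Zhou and Hwang (2005)). Closest to (1.2) is Tan (2015), whose globally minimax estimators come near the minimax *linear* risk of a hyperrectangle. Aggregation bounds such as those of Bellec (2018) have a constant remainder for two affine estimators, but the remainder is paid on both models. To our knowledge, no earlier result bounds $r^*-r$ by a constant for general convex sets.

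Section 2 reduces the problem to an inequality for a hybrid of two estimators. Section 3 proves (1.2), together with a version which treats all star-shaped submodels of $\Theta$ at once. Section 4 shows that the constant cannot be less than 2, that star-shapedness cannot be dropped, and that $R^n$ cannot be replaced by an arbitrary larger star-shaped model.

## 2. The hybrid estimator

Let $\phi_t$ be the $N(0,tI)$ density, let $P_t$ be convolution with $\phi_t$, and let $I(p)=\int\|\nabla p\|^2/p$. For a finite measure $\omega$ and any estimator $g$, the identity of Brown (1971) gives

$$\int\{n-R(g,\mu)\}\,d\omega(\mu)\le I(\omega*\phi_1),\tag{2.1}$$

with equality for the posterior mean.

In this section and the next, $\Theta$ is star-shaped and

$$G=n-r(\Theta).$$

The letter $\pi$ denotes a finitely supported probability measure on $\Theta$, and $p_t=\pi*\phi_t$. The letter $\nu$ denotes a finitely supported nonnegative measure on $R^n$, of arbitrary mass.

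For $t\ge1$ the map $\mu\mapsto\mu/\sqrt t$ takes $\Theta$ into itself. Applying (2.1) to the image of $\pi$, and then optimizing over $g$, we obtain

$$tI(p_t)\ge\int\{n-R(g,\mu/\sqrt t)\}\,d\pi(\mu),\qquad tI(p_t)\ge G.\tag{2.2}$$

The first lemma is a form of the Hodges–Lehmann duality.

**LEMMA 1.** *Let $b:\Theta\to[-\infty,\infty)$, and suppose $I((\pi+\nu)*\phi_1)\ge\int b\,d\pi$ for all $\pi$ and $\nu$. Then some globally minimax estimator has risk at most $n-b(\mu)$ at every $\mu\in\Theta$.*

PROOF. Let $c=n-\max(b,0)$ on $\Theta$ and $c=n$ elsewhere. Split any finitely supported prior $\omega$ into its parts on $\{c<n\}$ and $\{c=n\}$. Since $I$ is nonnegative and homogeneous of degree one, the hypothesis shows that the Bayes risk of $\omega$ is at most $\int c\,d\omega$.

Fix a finite set of parameters and $\eta>0$. The vectors which lie above some risk function on this set form a convex set. By the separating hyperplane theorem, some estimator has risk at most $c+\eta$ on the finite set.

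The sets $\{g\in L^2(\phi_1):R(g,\mu)\le c(\mu)+\eta\}$ are convex, and closed by Fatou's lemma, so they are weakly closed. Those with $\mu=0$ are weakly compact. We have shown that the family has the finite intersection property, so its intersection over all $\mu$ and $\eta$ is nonempty. □

By a *field* we mean a smooth map $F:R^n\to R^n$ which, together with each of its derivatives, grows at most polynomially. Put

$$S(F)=-2\operatorname{div}F-\|F\|^2,\qquad V(F)=\|F\|^2+\|\nabla F\|^2,$$

with the Frobenius norm on matrices. By Stein (1981), the risk of $y+F(y)$ is $n-E_\mu S(F)$. For a linear estimator, $n-S(F)$ is Mallows' $C_L$. We also use the consequence

$$E_\mu\{\langle\varepsilon,F(y)\rangle-\operatorname{div}F(y)\}^2\le E_\mu V(F)\tag{2.3}$$

of the second order Stein formula (Bellec and Zhang (2021), Theorem 2.1).

Fix $\pi$ and $\nu$, and write

$$q=p_1,\qquad Q=(\pi+\nu)*\phi_1,\qquad \ell=\log(Q/q)\ge0.$$

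Given fields $F_1$ and $F_2$, consider the hybrid

$$\alpha(y)\{y+F_1(y)\}+\{1-\alpha(y)\}\{y+F_2(y)\},\qquad\alpha=1-q/Q.\tag{2.4}$$

The weight is the posterior probability that $\mu$ came from $\nu$. The first component will be safe everywhere and the second nearly optimal for $\pi$.

**LEMMA 2.** *Suppose $S(F_1)\ge W$ for a positive function $W$. Then for every $m>0$,*

$$I(Q)\ge\int q\Big[S(F_2)-\frac4m\{V(F_1)+V(F_2)\}-m\Big(\frac mW-1\Big)_+\Big].$$

PROOF. Put $F=\alpha F_1+(1-\alpha)F_2$, $D=F_2-F_1$ and $k=\nabla\log Q=\nabla\log q+\nabla\ell$. Then

$$I(Q)\ge\int Q\{2\langle k,F\rangle-\|F\|^2\},\qquad Q\|F\|^2\le(Q-q)\|F_1\|^2+q\|F_2\|^2.$$

Let $\zeta=\operatorname{div}(qD)/q$. Since $QF=QF_1+qD$, integration by parts gives

$$\int Q\langle k,F\rangle=-\int Q\operatorname{div}F_1-\int q\operatorname{div}D-\int q\ell\zeta.$$

There are no boundary terms, because $q$ and $Q$ have Gaussian tails and $\ell$ grows at most linearly. Consequently

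$$\begin{aligned}I(Q)&\ge\int qS(F_2)+\int(Q-q)S(F_1)-2\int q\ell\zeta\\&\ge\int q\{S(F_2)+(e^\ell-1)W-2\ell\zeta\}.\end{aligned}\tag{2.5}$$

Let $a=\max\{0,\log(m/W)\}$. Using $e^x-1\ge x^2$ for $x\ge0$, we have

$$(e^\ell-1)W\ge m(e^{\ell-a}-1)_+\ge m(\ell-a)_+^2,\qquad a^2\le(m/W-1)_+.$$

Moreover $2\ell\zeta\le m(\ell-a)_+^2+ma^2+2\zeta^2/m$. Hence

$$2\ell\zeta-(e^\ell-1)W\le2\zeta^2/m+m(m/W-1)_+.$$

Under the prior $\pi$ we have $\nabla\log q(y)=-E(\varepsilon\mid y)$, so $\zeta=E\{\operatorname{div}D-\langle\varepsilon,D\rangle\mid y\}$. By Jensen's inequality and (2.3),

$$\int q\zeta^2\le\int qV(D)\le2\int q\{V(F_1)+V(F_2)\}.$$

Substitution in (2.5) finishes the proof. □

Thus the cost of the weight is governed by the roughness $V$ of the components. A Bayes estimator may be very rough, so we average it over added noise. Adding noise before combining estimators is a device of Nemirovski (2000). Here the variance removed by averaging pays for the roughness that remains.

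For standard normal $Z$, Bessel's inequality for the orthonormal functions $1,Z_1,\dots,Z_n$ gives $P_s\|F\|^2\ge\|P_sF\|^2+s\|\nabla P_sF\|^2$. Therefore

$$S(P_sF)\ge P_sS(F)+s\|\nabla P_sF\|^2.\tag{2.6}$$

**LEMMA 3.** *Let $s>0$, $t=1+s$ and $F_2=t^{-1}P_s\nabla\log p_t$. Then*

$$\int q\{S(F_2)-sV(F_2)\}\ge I(p_t)/t.$$

PROOF. We have $P_sq=p_t$ and $\int p_tS(\nabla\log p_t)=I(p_t)$. So (2.6) yields

$$\int qS(tF_2)\ge I(p_t)+st^2\int q\|\nabla F_2\|^2.$$

Now use the identity $S(F_2)=t^{-1}S(tF_2)+s\|F_2\|^2$. □

## 3. Properties of the hybrid estimator

It remains to find a safe component $F_1$ for which $W$ is of order $G$ outside a set of very small $q$-probability. As in Brown (1971), this is a matter of transience. The next lemma shows that heat escapes from a star-shaped model at the polynomial rate associated with a subspace whose codimension is proportional to $G$. The proof follows the plan of Nash (1958), in which the decay of an $L^2$ norm is deduced from a lower bound on its derivative.

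We need three known facts. Below, $h$ is differential entropy, $K$ is Kullback–Leibler divergence, and $Z$ is an independent standard normal vector.

(a) A law $\rho$ with smooth positive density $w$ relative to $\gamma=N(x,\tau I)$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\tau K(\rho\,\|\,\gamma)$ (Talagrand (1996)). Also $2\tau K(\rho\,\|\,\gamma)\le\tau^2\int\|\nabla\log w\|^2d\rho$ (Gross (1975)).

(b) The derivative of $h(A+\sqrt tZ)$ in $t$ is half the Fisher information of $A+\sqrt tZ$, and this information is nonincreasing in $t$ (Stam (1959)).

(c) For square integrable $A$ and $B$ on one probability space, with $h(A)$ finite,

$$h(A)\le h(B+\sqrt sZ)+E\|A-B\|^2/(2s).$$

Inequalities of the type (c) appear in Bobkov *et al.* (2001). To verify it, let $\rho$ be the density of $B+\sqrt sZ$. The variational formula for $K$ gives

$$(P_s\log\rho)(B)\le\log(P_s\rho)(A)+\|A-B\|^2/(2s).$$

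Take expectations, and note that $E\log(P_s\rho)(A)\le-h(A)$ because $P_s\rho$ is a density.

**LEMMA 4.** *For every $\pi$ and every $\tau\ge0$,*

$$\int(P_\tau\sqrt{p_1})^2\le(1+\tau)^{-G/32}.$$

PROOF. Write $\psi=\sqrt{p_1}$, $v=P_\tau\psi$ and $\int v^2=e^{-\kappa(\tau)}$. Let $J$ be the Fisher information of the density $e^\kappa v^2$. Then $\kappa(0)=0$, and the heat equation gives $\kappa'=J/4$. The function $\psi$ lies between two positive multiples of a finite sum of Gaussian densities. Hence all logarithms below are integrable and all random vectors have Gaussian tails.

Fix $\tau>0$ and put $u=1+\tau$. Let $(X,Y)$ have density $e^\kappa\psi(x)\phi_\tau(y-x)v(y)$. The marginal densities of $X$ and $Y$ are $e^\kappa\psi P_{2\tau}\psi$ and $e^\kappa v^2$. We first show that $Y$ is close to an observation from the model with noise variance $u$.

Consider a pair $(X,X')$ with the symmetric density $e^\kappa\psi(x)\phi_{2\tau}(x'-x)\psi(x')$, which gives $X$ the same marginal as before. The mean divergence of the conditional law of $X'$ from $N(X,2\tau I)$ is

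$$E\log\psi(X')-E\log P_{2\tau}\psi(X)\ge0.$$

Since $X$ and $X'$ have the same law, it follows that

$$K(\mathcal L(X)\,\|\,p_1)=\kappa+E\log\{P_{2\tau}\psi(X)/\psi(X)\}\le\kappa.\tag{3.1}$$

Given $X$, draw $\theta\in\Theta$ from the posterior for the prior $\pi$ and observation $X$. The divergence of $\mathcal L(\theta,X)$ from $\pi(d\theta)\phi_1(x-\theta)dx$ equals the left side of (3.1). By the chain rule,

$$E\,K(\mathcal L(X\mid\theta)\,\|\,N(\theta,I))\le\kappa.$$

By (a) we may write $X=\theta+Z'+e'$, where $Z'$ is standard normal and independent of $\theta$, and $E\|e'\|^2\le2\kappa$.

Given $X$, the density of $Y$ relative to $N(X,\tau I)$ is proportional to $v$. Apply (a) again, choosing the coupling conditionally independently of $(\theta,Z')$. This gives $Y=X+\sqrt\tau Z''+e''$, where $Z''$ is standard normal and independent of $(\theta,Z',X)$, and $E\|e''\|^2\le\tau^2J/4$. So $U=\theta+Z'+\sqrt\tau Z''$ has the law of $\theta+\sqrt uZ$, and

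$$d:=E\|Y-U\|^2\le4\kappa+u^2J/2.\tag{3.2}$$

Next we compare entropies. Let $H(t)=h(\theta+\sqrt tZ)$. The law of $\theta$ is a finitely supported prior on $\Theta$, so (2.2) and (b) give

$$H(6u)-H(2u)\ge(G/2)\log3\ge G/2.$$

Apply (c) with $s=u$, first to $(A,B)=(Y,U)$ and then to $(A,B)=(U+\sqrt{5u}Z,\,Y+\sqrt{5u}Z)$. Together with (b), this yields

$$h(Y)\le H(2u)+\frac d{2u},$$

$$H(6u)\le h(Y+\sqrt{6u}Z)+\frac d{2u}\le h(Y)+3uJ+\frac d{2u}.$$

Thus $G/2\le3uJ+d/u$. By (3.2) and $J=4\kappa'$,

$$G\le28u\kappa'+8\kappa/u.$$

The function $\kappa_0=(G/32)\log u$ satisfies the reverse inequality, since $28+8/e<32$. Hence $e^{-2/(7u)}(\kappa-\kappa_0)$ is nondecreasing. It vanishes at $\tau=0$, so $\kappa\ge\kappa_0$. □

We build the safe component from a superharmonic function, as in Stein (1981). Summing $m$ iterated Newtonian potentials makes the exceptional set exponentially small.

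**LEMMA 5.** *Assume $m=\lfloor G/96\rfloor\ge1$. For every $\pi$ there are a field $F_1$ and a positive function $W$ such that*

$$S(F_1)\ge W+V(F_1),\qquad\int p_1(m/W-1)_+\le2^{-m}.$$

PROOF. Let $\psi_0=\sqrt{p_2}$. Apply Lemma 4 to the image of $\pi$ under $\mu\mapsto\mu/\sqrt2$ and change variables. This gives

$$\int\psi_0P_{4\tau}\psi_0\le(1+\tau)^{-3m}.$$

Define

$$\psi_j=\frac{m^j}{(j-1)!}\int_0^\infty\tau^{j-1}P_{4\tau}\psi_0\,d\tau\quad(1\le j\le m),\qquad\chi=\psi_1+\dots+\psi_m.$$

Since $\psi_0$ is a Schwartz function, $P_{4\tau}\psi_0$ and each of its derivatives are uniformly $O((1+\tau)^{-n/2})$. As $m\le n/96$, the $\psi_j$ are smooth and bounded, with bounded derivatives. Integration by parts in $\tau$ gives $-2\Delta\psi_j=m\psi_{j-1}$. The beta integral gives

$$\int\psi_0\psi_m\le m^m\,\Gamma(2m)/\Gamma(3m)\le2^{-m}.\tag{3.3}$$

The Newtonian potential $\psi_1$ is bounded below by a positive multiple of $(1+\|y\|)^{2-n}$. Hence $F_0=\nabla\log\chi$ is a field. It satisfies $S(F_0)=W_0+\|F_0\|^2$, where

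$$W_0=\frac{-2\Delta\chi}{\chi}=m\,\frac{\psi_0+\dots+\psi_{m-1}}{\psi_1+\dots+\psi_m}.$$

In particular $W_0>0$ and $(m/W_0-1)_+\le\psi_m/\psi_0$.

Take $F_1=P_1F_0$ and $W=P_1W_0$. The first assertion follows from (2.6) and $P_1\|F_0\|^2\ge\|F_1\|^2$. The function $w\mapsto(m/w-1)_+$ is convex, so by (3.3),

$$\int p_1(m/W-1)_+\le\int p_2(m/W_0-1)_+\le\int\psi_0\psi_m\le2^{-m}.\qquad\square$$

We can now compare an arbitrary estimator with a globally minimax one.

**THEOREM 1.** *Let $\Theta$ be star-shaped with $G=n-r(\Theta)\ge96$. Put $m=\lfloor G/96\rfloor$ and $t=1+4/m$. For every estimator $g$ there is a globally minimax estimator $\hat\mu$ such that*

$$n-R(\hat\mu,\mu)\ge t^{-3}\{n-R(g,\mu/\sqrt t)\}-m2^{-m}\qquad\text{for all }\mu\in\Theta.$$

PROOF. Fix $\pi$ and $\nu$, and let $s=4/m$. Take $F_1$ from Lemma 5 and $F_2$ from Lemma 3. Lemma 2 gives

$$I(Q)\ge I(p_t)/t-s\int qV(F_1)-m2^{-m}.$$

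Since $S(F_1)\ge V(F_1)\ge0$ and $Q\ge q$, (2.1) shows that

$$\int qV(F_1)\le\int QS(F_1)\le I(Q).$$

Therefore $tI(Q)\ge I(p_t)/t-m2^{-m}$. By (2.2),

$$I(Q)\ge t^{-3}\int\{n-R(g,\mu/\sqrt t)\}\,d\pi-m2^{-m}.$$

This holds for all $\pi$ and $\nu$, so Lemma 1 applies. □

**THEOREM 2.** *For every $n$ and every star-shaped $\Theta\subset R^n$,*

$$r^*(\Theta)\le r(\Theta)+1250.$$

*If moreover $r(\Theta)\le(1-\eta)n$ for some $\eta>0$, then for every estimator $g$ there is a globally minimax $\hat\mu$ with*

$$R(\hat\mu,\mu)\le\sup_{0\le a\le1}R(g,a\mu)+1250/\eta\qquad\text{for all }\mu\in\Theta.\tag{3.4}$$

PROOF. If $G\le1250$, the estimator $y$ satisfies both claims. Otherwise $m\ge13$ and $G<96(m+1)$, so

$$1-t^{-3}\le12/m\le1241/G,\qquad m2^{-m}<1.$$

For the first claim choose $g$ with risk at most $r(\Theta)+1$ on $\Theta$. Theorem 1 gives

$$n-R(\hat\mu,\mu)\ge t^{-3}(G-1)-1\ge G-1243\qquad\text{on }\Theta.$$

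For the second, let $\bar R$ be the supremum in (3.4). If $\bar R\ge n$, global minimaxity is enough. If $\bar R<n$, Theorem 1 gives $R(\hat\mu,\mu)\le\bar R+1241n/G+1$, and $n/G\le1/\eta$. □

By (3.4), a single globally minimax estimator matches the maximum risk of $g$, to within $1250/\eta$, on *every* subset of $\Theta$ which is star-shaped about the origin. So if $g$ adapts to a family of such submodels, protection against the failure of all of them has a cost which does not depend on their number.

## 4. Three examples

*Example 2.* The constant in (1.2) cannot be less than 2. Let $\Theta$ be a subspace of codimension two, so that $r(\Theta)=n-2$. Suppose a globally minimax estimator had risk at most $n-\eta$ on $\Theta$, with $\eta>0$. Apply (2.1) to the product of $N(0,\tau I)$ on $\Theta$ and $\delta_0+\nu$ on $\Theta^\perp$, and let $\tau\to\infty$. This gives $I((\delta_0+\nu)*\phi_1)\ge\eta$ in $R^2$ for every $\nu$. By Lemma 1, $y$ would be inadmissible in $R^2$, contrary to Stein (1956). Hence $r^*(\Theta)=r(\Theta)+2$.

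*Example 3.* Without star-shapedness the whole advantage of the model may be lost. Let $\Theta=L\mathbb Z^n$. Rounding shows that $r(\Theta)\to0$ as $L\to\infty$. We claim that $r^*(\Theta)=n$ for every $L$.

Let $g$ be globally minimax, let $\tau\ge1$ and put $a=\tau/(1+\tau)$. For the prior $N(0,\tau I)$, the Bayes estimator $ay$ has Bayes risk $an$. Thus

$$\int\phi_{1+\tau}\|g-ay\|^2\le\frac n{1+\tau},\qquad\text{and so}\qquad\int\phi_{1+\tau}\|g-y\|^2\le\frac{4n}{1+\tau}.$$

Now put mass $\phi_\tau(x)$ at each $x\in\Theta$. The total mass tends to $L^{-n}$ as $\tau\to\infty$. The marginal density is $\phi_{1+\tau}(y)\sum_x\phi_a(x-ay)$, and the sum is bounded uniformly in $y$ and $\tau$. It follows that $\inf_\Theta E_\mu\|g-y\|^2=0$, whence $\sup_\Theta R(g,\mu)=n$.

The last example shows that a bounded cost is not available for two general nested models, even if the smaller one is a point and some excess is allowed on both.

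**THEOREM 3.** *There are star-shaped sets $\Theta_1$, in suitable dimensions and with $r(\Theta_1)$ arbitrarily large, such that every estimator $g$ satisfies*

$$\Big\{\sup_{\Theta_1}R(g,\mu)-r(\Theta_1)\Big\}+e^6R(g,0)\ge\tfrac12\,r(\Theta_1)^{1/3}.$$

PROOF. Let $\lambda^2=2\log N\ge4$ and $n=N+M$. With $e_1,\dots,e_n$ the standard basis, set

$$\Theta_1=\{a(\lambda e_i+\lambda^{3/2}e_j):0\le a\le1,\ i\le N<j\le n\}.$$

Estimate each of the first $N$ coordinates by $\lambda1\{y_i>\lambda\}$ and the others by zero. With $x=(1-a)\lambda$ and $\Phi$ the standard normal distribution function, the risk is at most

$$a^2\lambda^3+a^2\lambda^2\Phi(x)+x^2\Phi(-x)+N\lambda^2\Phi(-\lambda).$$

We have $\Phi(x)\le(1+x)/2$, $x^2\Phi(-x)\le1$ and $N\lambda^2\Phi(-\lambda)\le\lambda/2$. Hence

$$r(\Theta_1)\le\lambda^3+\lambda^2/2+\lambda.\tag{4.1}$$

Let $\omega$ be the uniform distribution on the points with $a=1$, plus a mass $c\ge0$ at the origin. Let $b_k(y)$ be the posterior probability that $\mu_k\ne0$. By symmetry,

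$$\inf_g\int R(g,\mu)\,d\omega=\lambda^2E(1-b_i)+\lambda^3E(1-b_j),\tag{4.2}$$

where the expectations are taken at $\mu=\lambda e_i+\lambda^{3/2}e_j$. Put $w_k=M^{-1}\exp(\lambda^{3/2}y_k-\lambda^3/2)$ and $\Lambda=\sum_{k>N}w_k$. Bayes' formula gives

$$b_j\le\frac{w_j}\Lambda,\qquad b_i\le\frac{e^{\lambda\varepsilon_i}\Lambda}{e^{\lambda\varepsilon_i}\Lambda+c}.$$

As $M\to\infty$ with $N$ fixed, $\Lambda\to1$ and $w_j\to0$ in probability. So the lower limit of (4.2) is at least $\lambda^3+\lambda^2E\{c/(c+e^{\lambda\varepsilon_i})\}$.

Taking $c=0$ shows that $r(\Theta_1)\ge\lambda^3/2$ for large $M$. For $c=e^6$ and a standard logistic variable $T$, dominated convergence gives

$$E\frac c{c+e^{\lambda\varepsilon_i}}=E\,\Phi\Big(\frac{6-T}\lambda\Big)=\frac12+\frac{6+o(1)}{\lambda\sqrt{2\pi}},\qquad\lambda\to\infty.$$

Since $6/\sqrt{2\pi}>2$, (4.2) exceeds $\lambda^3+\lambda^2/2+2\lambda$ when first $N$ and then $M$ are chosen large. On the other hand, (4.2) is at most $\sup_{\Theta_1}R(g,\mu)+e^6R(g,0)$. Now subtract (4.1), and note that $\lambda\ge r(\Theta_1)^{1/3}/2$. □

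Our results concern the best possible estimator and do not settle Blaker's conjecture about weights chosen by $C_L$. The hybrid (2.4) depends on two auxiliary measures, and the final estimator is obtained by compactness, so a computable version remains to be found. The proofs also use the normality of the errors and the knowledge of $\sigma$. We have made no attempt to optimize the constant 1250. We conjecture that for convex models it can be replaced by 2, the value in Example 2.

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators, *Ann. Statist.*, **46**, 30–59.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.*, **49**, 1864–1903.

Berger, J. (1982). Bayesian robustness and the Stein effect, *J. Amer. Statist. Assoc.*, **77**, 358–368.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717.

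Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile, *Ann. Statist.*, **12**, 864–879.

Blaker, H. (1999). On adaptive combination of regression estimators, *Ann. Inst. Statist. Math.*, **51**, 679–689.

Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.*, **80**, 669–696.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

George, E. I. (1986). Minimax multiple shrinkage estimation, *Ann. Statist.*, **14**, 188–205.

Gross, L. (1975). Logarithmic Sobolev inequalities, *Amer. J. Math.*, **97**, 1061–1083.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.*, **23**, 396–407.

Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary, *J. Multivariate Anal.*, **75**, 79–111.

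Li, K.-C. and Hwang, J. T. (1984). The data-smoothing aspect of Stein estimates, *Ann. Statist.*, **12**, 887–897.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.*, **80**, 931–954.

Nemirovski, A. (2000). Topics in non-parametric statistics, *Lecture Notes in Math.*, **1738**, 85–277, Springer, Berlin.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. and Control*, **2**, 101–112.

Stein, C. M. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. 3rd Berkeley Symp. on Math. Statist. Probab.*, Vol. 1, 197–206, University of California Press.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.*, **6**, 587–600.

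Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity, *Bernoulli*, **21**, 574–603.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis, *Ann. Statist.*, **33**, 101–125.
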